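# The Memory Cost of Byzantine Robustness in Mean-Field Multi-Agent Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $N$ agents with $k$ hidden Byzantine members can be defended by remembering its whole history, or by keeping one number for each of the $\binom Nk$ possible coalitions. Scalable defenses keep one score per agent instead, on the premise that mean-field interactions make identities irrelevant. We determine how far such compression can go. We consider a trusted monitor that sees every state and action, a bounded number of states and actions per agent, and Lipschitz, possibly time-dependent, mean-field dynamics. For a fixed attack fraction below one half, horizon $T\ge C\log N$ and discount at least $1-1/T$, near-optimal defense requires, in the worst case,

$$\min\left\{NT,\binom Nk\right\}$$

bits of memory, up to factors polylogarithmic in $NT$. The better of the two naive methods is therefore essentially optimal. In our hard games, an unrestricted defender earns return $1-\varepsilon$, while every defender below the bound earns at most $\varepsilon$. The logarithmic threshold is sharp up to a constant. For $T\le c\log N$, a defender that stores $O(\log^2N)$ bits is near-optimal against arbitrary attackers, and the robust value is approximated by a game with one hidden number per initial state.

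## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) must cope with teammates that have been taken over by an adversary. A *Byzantine* agent can behave correctly for as long as it likes, and can coordinate with other corrupted agents when it stops. The Bayesian defense reasons about which coalition is responsible (Li et al., 2024), but the number of coalitions is exponential in the population size.

Belief over Mean Field (BeMF; Anonymous, 2026) proposes that anonymity removes this obstacle. When agents interact only through their empirical distribution, a defender should need to know only how that distribution has been distorted. BeMF accordingly keeps a fixed-size memory and a risk score for each agent. Its analysis compares a controller with the same controller given true types, and proves mean-field convergence for a fixed selection mechanism and regular strategies. It leaves open whether *any* defender of this size can attain the robust value.

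We answer this question. The premise is correct up to horizons of order $\log N$, and beyond them it fails by almost the largest possible margin. Our main idea is that a coalition can be forced to leak evidence about itself, yet can surround that evidence with decoys. The defender learns which part mattered only when the attack comes, so it must keep nearly all of it. Contagion, in which a few agents affect the whole population within $O(\log N)$ steps, lets this happen under anonymous Lipschitz dynamics.

**Contributions.** All results concern finite games with observed actions and a trusted monitor. The lower bounds are worst-case statements, with an honest majority and discount at least $1-1/T$.

1. We determine the memory needed for Byzantine defense up to polylogarithmic factors, for a fixed attack fraction and every horizon $T\ge C\log N$ (Theorem 4.1). At finite precision, per-agent scores can fail at horizons of order $\log N$, and pairwise beliefs at horizons of order $N\log N$.
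2. We show that the obstruction does not depend on an exact attack budget. At sufficiently long horizons, $j+1$ attackers can defeat every defender with $c2^j$ bits, although an unrestricted defender withstands a constant fraction of attackers (Theorem 4.3).
3. For short horizons, or any fixed discount below one, we prove a mean-field approximation with adversarial selection and unrestricted strategies on both sides. It yields a near-optimal defender with $O(\log^2N)$ bits (Theorem 4.4).

## 2 Related Work

**Byzantine robustness in MARL.** Li et al. (2024) model corruption by latent types and maintain pairwise beliefs. Li et al. (2026) study which agents an attacker should select. BeMF is the closest work, and supplies both our question and our model. Sun & Wang (2026) study coalitions that see a planned joint action and overwrite their part of it. They show that Markov policies attain the security value of a fixed coalition, and bound the regret of learning. We know of no earlier memory lower bound for Byzantine mean-field control.

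**Mean-field games between teams.** Guan et al. (2023) obtain $O(N^{-1/2})$ guarantees against non-identical opponents when team membership is known. Theorem 4.4 treats hidden, adversarially chosen membership. Its limit game is a dynamic form of the contamination model of Huber (1964). Its defender follows a simulated play, as in control with a guide (Krasovskii & Subbotin, 1988).

**Memory in games and learning.** Games with one informed player admit recursions on beliefs (Aumann & Maschler, 1995; Kartik & Nayyar, 2019) and on payoff vectors (De Meyer, 1996). Our general upper bound is a routine use of the latter. Memory lower bounds are known for partially observed games (Chatterjee & Doyen, 2014), for stochastic games (Hansen et al., 2025), and for learning parities (Raz, 2016). They do not cover our setting, where the dynamics cannot distinguish agents in the same state and every coalition can imitate honest play. We borrow the direct-sum argument of Bar-Yossef et al. (2004), the counting argument for approximate membership of Carter et al. (1978), and the use of epidemics to broadcast commands from Angluin et al. (2008).

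## 3 Problem Formulation

### 3.1 Byzantine mean-field game

There are $N$ agents, finite state and action sets $\mathcal S$ and $\mathcal A$, and a given initial configuration $x_0\in\mathcal S^N$. At step $t<T$, the configuration is $x_t$ and the joint action is $a_t$. Let $\lambda_t$ be the empirical distribution of state–action pairs. Its marginals are the mean fields $\mu_t$ and $\nu_t$.

Each agent moves independently according to $P_t(\cdot\mid s,a,\lambda_t)$, and the team receives $r_t(\lambda_t)\in[0,1]$. For a discount $\gamma\in(0,1]$, the return is

$$J=\mathbb E\sum_{t<T}w_t\,r_t(\lambda_t),\qquad w_t=\frac{\gamma^t}{\sum_{u<T}\gamma^u}.$$

Write $\|\cdot\|$ for the $\ell_1$ norm. A game has **size $D$** if $|\mathcal S|,|\mathcal A|\le D$ and both $P_t$ and $r_t$ are $D$-Lipschitz in $\lambda$. The kernels may otherwise depend on $N$ and $T$.

**Relation to existing formulations.** This is a finite version of the game of Anonymous (2026), with normalized return and time-dependent kernels. Our hard games depend on $\lambda$ only through $\mu$ and $\nu$, and are periodic in $t$. Adding the phase to the local state makes them stationary, with $O(\log NT)$ states and the same Lipschitz constant.

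### 3.2 Threat Model

**Assumption 3.1 (Attacker's capability).** Before play, the attacker secretly selects a set $B$ of at most $k$ agents, possibly at random. It chooses their actions knowing the whole public history, including the current recommendations.

**Assumption 3.2 (Defender's capability).** A trusted monitor publishes a recommendation $u_t\in\mathcal A^N$ at every step. Agents outside $B$ obey it. The monitor observes all states and actions, but not $B$.

A stochastic policy run by each agent is covered by letting the monitor draw the actions.

### 3.3 Solution Concept

The **robust value** $V$ is the largest return that a defender can guarantee against all attackers. A defender is **$\varepsilon$-optimal** if it guarantees $V-\varepsilon$.

**Definition 3.1 (Memory).** An $m$-bit defender has a memory $M_t\in\{0,1\}^m$ and acts by

$$u_t=\mathrm{act}_t(M_t,x_t,\omega),\qquad M_{t+1}=\mathrm{upd}_t(M_t,x_t,a_t,\omega).$$

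The maps are arbitrary and may depend on the game, including $x_0$. The private random source $\omega$ has unlimited size.

Thus the current configuration, the clock and all computation are free. Our upper bounds use only fresh randomness at each step. At fixed precision, BeMF is an $O(N)$-bit defender, and pairwise beliefs use $O(N^2)$ bits.

**Definition 3.2 (Hardness).** A game is **$(m,\varepsilon)$-hard** if $V\ge1-\varepsilon$ and a single attacker holds every $m$-bit defender to $J\le\varepsilon$.

## 4 Main Results

Constants $C,c>0$ may change between statements. In Theorems 4.1–4.3 we assume $\gamma\ge1-1/T$.

### 4.1 The memory law

**Theorem 4.1 (Memory required for Byzantine defense).** *Fix $\beta,\varepsilon\in(0,1/2)$. There are constants $D,C$ such that the following holds for all large $N$, $k=\lfloor\beta N\rfloor$ and $T\ge C\log N$. Put $\Phi=\min\{NT,\binom Nk\}$.*

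*(a) Every game of size $D$ has an $\varepsilon$-optimal defender with at most $C\Phi\log(NT)$ bits.*

*(b) Some game of size $D$ is $\big(\Phi/(\log NT)^C,\varepsilon\big)$-hard.*

*Proof sketch.* For (a), store either the history or one promised payoff per coalition. Part (b) combines the next two theorems. See Appendix A.

### 4.2 When the history must be stored

**Theorem 4.2 (History lower bound).** *Fix $\beta,\varepsilon\in(0,1/2)$. There are constants $D,C,c$ such that, for all large $N$, $k=\lfloor\beta N\rfloor$ and $C\log N\le T\le2^{k/2}$, some game of size $D$ is*

$$\left(\frac{cNT}{\log(NT)},\ \varepsilon\right)\text{-hard}.$$

*Proof sketch.* Each round presents a random address and a random set of agents. The attacker announces how many members it has in that set, modulo a constant. It can attack only at one secret address, and only after a true announcement. Since a coin then decides whether it may proceed, it usually has to tell the truth several times. An earlier true announcement lets the defender block the attack, provided that it can reproduce the corresponding set. That costs $\Omega(N)$ bits, and decoy announcements make the defender pay at most addresses. See Appendices B and C.

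### 4.3 When the coalition table must be stored

**Theorem 4.3 (Table lower bound).** *There is an absolute constant $D$, and for every $\varepsilon\in(0,1/2)$ there are constants $C,c$, with the following property. Let $1\le j<k<N/2$ and $k-1\le n\le N-1$, and put*

$$U=\binom nj,\qquad K=\binom{k-1}j.$$

*If $U\ge CK$ and $T\ge CNUK\log(NT)$, then some game of size $D$ is $(cU/K,\varepsilon)$-hard. The attacker that witnesses this corrupts only $j+1$ agents.*

Take $n=N-1$. The choice $j=k-1$ gives the lower bound $c\binom{N-1}{k-1}$, so four attackers already force $\Omega(N^3)$ bits. For general $j$ we have $U/K\ge2^j$, while the unrestricted defender still withstands all $k$ attackers.

*Proof sketch.* Random crews of $j$ agents take turns on duty. A corrupted crew must be armed many times before it gets an opening, so a defender that inspects every previously armed crew is safe. The attacker responds by arming a secret random family of decoy crews. A defender that cannot store this family either misses the real crew or inspects too often. See Appendix D.

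### 4.4 When the mean field suffices

Let group $g$ consist of the agents with initial state $g$, and let $p_g>0$ be its fraction of the population. We define a **contamination game**.

The attacker secretly chooses rates $\theta_g\in[0,1]$ with $\sum_gp_g\theta_g\le k/N$. The public state consists of a measure $\mu_g$ of mass $p_g$ and the law $\rho_g$ of an obedient agent, for each group. Initially $\mu_g=p_g\delta_g$ and $\rho_g=\delta_g$. At each step:

1. The defender publishes kernels $\pi_g(a\mid s)$, possibly drawn at random.
2. The attacker publishes measures $\lambda_g$ on $\mathcal S\times\mathcal A$, with state marginals $\mu_g$, such that
$$\lambda_g\ \ge\ p_g(1-\theta_g)\,\rho_g\pi_g. \tag{1}$$
3. With $\lambda=\sum_g\lambda_g$ and $P=P_t(\cdot\mid\cdot,\cdot,\lambda)$, the reward is $r_t(\lambda)$. The new state is $\mu_g'=\lambda_gP$ and $\rho_g'=(\rho_g\pi_g)P$.

Here $\rho\pi$ denotes the measure $\rho(s)\pi(a\mid s)$. By induction $\mu_g\ge p_g(1-\theta_g)\rho_g$, so the move $\lambda_g=\mu_g\pi_g$ is always legal. Let $V_\infty$ be the defender's max–min return.

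**Theorem 4.4 (Collapse at short horizons).** *For every $D$ there is $\Lambda>1$ such that every game of size $D$, with any $N\ge2$, $k$, $T$ and $\gamma$, satisfies*

$$|V-V_\infty|\le\Delta:=\sum_{t<T}w_t\min\left\{1,\ \Lambda^{t+1}\sqrt{\frac{\log N}N}\right\}.$$

*There is also a $2\Delta$-optimal defender with $O_D(\log^2N)$ bits. It stores only its own kernels and the state–action histograms of the groups.*

For $T\le c(D)\log N$ and large $N$, we have $\Delta\le N^{-1/4}$. For fixed $\gamma<1$, splitting the sum at $c(D)\log N$ gives $\Delta=O(N^{-\alpha})$ for some $\alpha=\alpha(D,\gamma)>0$, uniformly in $T$.

*Proof sketch.* An attacker can implement (1) by activating randomly chosen agents only when it needs them. Conversely, the defender can explain each observed histogram by the smallest rates consistent with it. See Appendix E.

## 5 Discussions

**Better inference does not help.** The lower-bound proofs use only that the memory at the start of a round is an $m$-bit function of earlier observations and $\omega$. It may even be recomputed from the full history before each round. In particular, it may contain the true posteriors of all agents or all pairs, rounded to fit in $m$ bits.

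**Consistency with BeMF.** We do not contradict the approximation theorems of Anonymous (2026), whose constants may grow exponentially with the horizon. We show that the architecture cannot have a general optimality guarantee once $T/\log N$ is large.

**Limitations.** The hard games are constructed for the purpose, and we make no claim that standard benchmarks are hard. Theorem 4.2 uses the exact budget $k$, although Theorem 4.3 does not. Our upper bounds concern memory, not running time.

## 6 Conclusion

In finite Lipschitz mean-field games, hidden identities reduce to a few hidden rates up to horizons of order $\log N$. At longer effective horizons, and with a fixed Byzantine minority, a defender may need nearly the whole history or nearly the whole coalition table. General guarantees for compact defenses at such horizons therefore require assumptions beyond anonymity and Lipschitz continuity.

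---

# Appendix

## A Proof of the Memory Law

**Upper bound.** The game is finite and has perfect recall, so the defender has an optimal behavioral strategy. Storing the history implements it with $O(NT)$ bits.

For the second method, assume $|B|=k$, since adding obedient members changes nothing. Call a vector $v$, indexed by coalitions, *enforceable* at $(t,x)$ if one continuation strategy guarantees $\mathbb E\sum_{u\ge t}w_ur_u\ge v(B)$ against every $B$. Fix such a strategy for each enforceable $v$.

After a recommendation $u$, action $a$ and new configuration $x'$, let $v'(B)$ be that strategy's worst-case continuation payoff against $B$. Then $v'$ is enforceable at $(t+1,x')$, and

$$v(B)\le\mathbb E_u\ \min_{a:\ a=u\text{ outside }B}\ \mathbb E_{x'}\big[w_tr_t+v'(B)\big].$$

Rounding down to multiples of $\varepsilon/(T+1)$ preserves enforceability. The defender starts from the rounded constant vector $V$, and at each step replaces $v$ by the rounded $v'$. It loses at most $\varepsilon$ in total. Storing $(v,x,u,a)$ takes $O\big(N+\binom Nk\log(T/\varepsilon)\big)$ bits. This proves (a).

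**Lower bound.** For $T\le2^{k/2}$, apply Theorem 4.2. Otherwise apply Theorem 4.3 with $j=k-1$, so that $K=1$. Choose the largest $n\le N-1$ that satisfies its horizon condition. Increasing $n$ by one multiplies $U$ by at most $N$, so

$$U\ge\min\left\{\frac T{CN^2\log(NT)},\ \frac1N\binom Nk\right\}.$$

This is exponentially large in $N$, so $U\ge CK$. Since $\log(NT)=\Omega(N)$, all the losses are polylogarithmic in $NT$. ∎

## B Implementing a Referee by Contagion

A **refereed game** has finite sets of local states, actions and commands. The commands include two absorbing ones, *fail* and *safe*. In one **move**:

1. All agents act.
2. A referee computes a new command $z'$ as an arbitrary function of the current command and the state–action histogram.
3. Each agent independently draws its next state from a kernel $Q_{z'}(\cdot\mid s,a)$.

The reward is $0$ under *fail* and $1$ otherwise. The referee can take a vote, in which an option chosen by more than $N/2$ agents wins and a default applies otherwise. Coins are tossed in the state of a designated agent.

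Fix $\delta>0$, and let $\ell=\lceil C\log(NT)\rceil$ with $C$ large. We also allow a **selection move** with a constant parameter $d$. Its next command is fixed in advance, and it has $\ell-2$ substeps. Each candidate holds a uniform color in $\{0,\dots,d\}$, and in every substep all agents vote for a color. A candidate of color $i$ drops out with probability $(\nu(i)-\frac12)_+$, and otherwise redraws its color.

If $k\le\beta N$ with $\beta<1/2$, the defender can select any $d$ given candidates. It always recommends a color that none of them holds. They never drop out, while every other candidate drops out with probability at least $(\frac12-\beta)/(d+1)$ per substep. For $C$ large in terms of $\beta,d,\delta$, exactly those $d$ remain, except with probability $\delta$.

**Lemma B.1.** *A refereed game has a $5$-Lipschitz mean-field implementation with $\ell$ steps per move. Its number of states depends only on the numbers of local states, actions and commands. The two plays can be coupled to agree for $T$ steps except with probability $\delta$. Against an attacker that obeys in the added steps, an $m$-bit defender of the implementation induces an $m$-bit defender of the refereed game.*

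*Proof.* Each agent holds its local state, a copy of the command, a recorded action, and a label that is either blank or a command. The reward is the fraction of agents whose copy is not *fail*. In the first step of a move, every agent records its action.

Let $\bar\mu$ be the marginal of $\mu$ on the first three fields. Let $\mathcal L_{z'}$ be the set of $N$-agent histograms of these fields in which all copies agree and the referee would output $z'$. Put

$$f_{z'}(\mu)=\big(1/N-\operatorname{dist}(\bar\mu,\mathcal L_{z'})\big)_+.$$

Distinct histograms are at distance at least $2/N$, so at most one of these $1$-Lipschitz functions is nonzero at any $\mu$. In each of the next $\ell-2$ steps, a blank agent adopts label $z'$ with probability

$$\tfrac12\big(\mu(\text{label}=z')+f_{z'}(\mu)\big).$$

This kernel is $3$-Lipschitz. Selection substeps run concurrently and add at most $2$ to the constant. In the last step, an agent labeled $z'$ applies $Q_{z'}$ and updates its copy. All records and labels are then cleared.

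Only the correct label appears. If $y$ agents have it, the number $Z$ of new adopters is binomial with parameters $N-y$ and $(y+1)/(2N)$. Consider the nonincreasing potential $\Psi=(N-y)/(y+1)$.

- If $y\ge N/2$, then $\mathbb E\Psi'\le\frac34\Psi$.
- If $y<N/2$, then $\mathbb EZ\ge(y+1)/4$ and $\operatorname{Var}Z\le\mathbb EZ$. The Paley–Zygmund inequality gives $Z\ge(y+1)/8$ with probability at least $1/20$. Hence $\mathbb E\Psi'\le(1-\frac1{180})\Psi$.

Initially $\Psi=N$, and $\Psi\ge1/N$ while any agent is blank. So the probability that some broadcast is incomplete is at most $TN^2e^{-(\ell-2)/180}\le\delta$.

Finally, the pattern in which agents acquire labels has a law independent of the play. Adjoining these patterns to $\omega$ lets a defender of the refereed game simulate the added steps without extra memory. ∎

Since $\gamma\ge1-1/T$, every weight satisfies $w_t\le e/T$. To prove hardness, it therefore suffices to establish two facts about the refereed game, with error terms that tend to zero with $\delta$:

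- Some defender avoids failure with probability close to one.
- One attacker makes every $m$-bit defender fail within $O(\delta T)$ steps, with probability close to one.

## C Proof of the History Lower Bound

### C.1 The recall game

Fix a small $\delta$. Put $H=\lceil\delta^{-3}\rceil$ and $h=\lceil2H/\delta\rceil$. Choose $d$ with $0.7^d\le\delta$, and put $q=\lceil h(2d+1)/\delta\rceil$. All $o(1)$ terms refer to $N\to\infty$ with these constants fixed.

A round takes three moves, so at most $R=\lceil T/(3\ell)\rceil$ rounds begin. Choose the integer $n$ with $H\le R/2^n<2H$. The assumptions on $T$ give $0\le n\le k/2$.

The initial states assign permanent roles: one **dispatcher**, a set $Y$ of $n$ address agents, and a set $W$ of $N-1-n$ workers. A round runs as follows.

1. Every agent in $Y\cup W$ draws a fair bit. The ones define an **address** $y\subseteq Y$ and a **probe** $X\subseteq W$.
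2. The dispatcher announces $b\in\mathbb Z_q$. A coin with heads probability $\delta$ is then tossed.
3. On heads, the dispatcher may call a showdown. If there is no call, everything except the roles is erased.

A showdown takes four moves and ends the game.

1. Each worker chooses $h$ bits, defining **guards** $G_1,\dots,G_h\subseteq W$.
2. A vote chooses predictions $\hat b_1,\dots,\hat b_h\in\mathbb Z_q$.
3. A selection move among the workers produces a set $Q$.
4. Each agent in $Y\cup W$ may step forward. Let $O$ be the set of those who do.

A guard $G$ is **valid** if $|X\cap G|$ and $|X\setminus G|$ are both at least $|W|/5$. The attack is **blocked** if either of the following holds:

- $|Q|=d$ and $Q\subseteq O$;
- some valid guard has $|O\cap G_i|$ within $d$ of $\hat b_i$ modulo $q$.

The system fails if $|O|\ge k$. It also fails if the attack is not blocked and

$$|O|=k-1,\qquad O\cap Y=y,\qquad|O\cap X|\equiv b\pmod q.$$

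Otherwise it is safe. Every test depends only on a histogram of constantly many local states, so Lemma B.1 applies.

### C.2 An unrestricted defender succeeds

The defender never recommends calling or stepping forward. In a showdown at address $y$, it recommends the earlier probes at $y$ as guards, up to $h$ of them, and their announcements as predictions. If at least $d$ workers disobey while the guards are formed, it selects $d$ of them.

Fix $B$. Failure requires that the dispatcher lie in $B$ and that $O$ consist of all its other members. The address must therefore be $y^*=B\cap Y$, and the announcement must be *true*, meaning $b\equiv|B\cap X|$. We exclude four events.

- More than $h$ rounds have address $y^*$. This has probability at most $2H/h\le\delta$.
- Among the first $h$ probes at $y^*$, two have an intersection or a set difference smaller than $|W|/5+d$. This has probability $o(1)$.
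- The first true announcement at $y^*$ is followed by heads. This has probability at most $\delta$.
- The selection fails. This has probability at most $\delta$.

Outside these events, a successful attack is preceded by an earlier true announcement at $y^*$. If fewer than $d$ workers disobey, the corresponding guard is valid and its prediction is within $d$. Otherwise $Q$ consists of $d$ members of $O$. The attack is blocked in both cases, so failure has probability at most $3\delta+o(1)$.

### C.3 The attack

Choose $y^*\subseteq Y$ uniformly, and then a uniform set $B_W\subseteq W$ of size $k-1-|y^*|$. Corrupt these agents and the dispatcher. For large $N$,

$$\beta/3\le|B_W|/|W|\le0.7.$$

The dispatcher announces truthfully at $y^*$ and uniformly at random elsewhere. It calls only at the first heads at $y^*$, and all other members of $B$ step forward in the showdown. In every other respect they all obey. If an honest agent also steps forward, then $|O|\ge k$. So the system fails unless the attack is blocked with $O=y^*\cup B_W$.

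Let $\tau$ be the round of the call, and let $X_1,\dots,X_j$ be the probes at $y^*$ up to and including that round. We have

$$\Pr(\tau>\lceil\delta R\rceil)\le e^{-\delta^2H}\le\delta,\qquad\Pr(j>h)\le\frac1{\delta h}\le\delta.$$

Outside the first event, the showdown ends within $O(\delta T)$ steps. It remains to bound the probability of blocking when $\tau\le R$ and $j\le h$.

Put $\zeta=2^{-h-3}$. Call the probes **balanced** if each of the $2^j$ cells that they cut out of $W$ has at least $\zeta|W|$ elements. They are balanced with probability $1-o(1)$. Call a valid guard **informative** if it, or its complement, contains fewer than $\zeta|W|$ elements of $X_1\cap\dots\cap X_j$.

**Lemma C.1.** *Fix $y^*$ and balanced probes with $j\le h$, and let $\mathbf b=(|B_W\cap X_i|\bmod q)_{i\le j}$. Uniformly over $\mathbf v\in\mathbb Z_q^j$, valid uninformative guards $G$, residues $v$, and $d$-sets $Q\subseteq W$,*

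$$\begin{aligned}
\Pr(\mathbf b=\mathbf v)&=q^{-j}+o(1),\\
\Pr(\mathbf b=\mathbf v,\ |B_W\cap G|\equiv v)&=q^{-j-1}+o(1),\\
\Pr(\mathbf b=\mathbf v,\ Q\subseteq B_W)&\le0.7^dq^{-j}+o(1).
\end{aligned}$$

*Proof.* Choose $j+1$ families, each of $\Omega(N)$ pairs of workers, with all pairs disjoint and avoiding $Q$. In family $i\le j$, one worker lies in $X_i$ only and the other lies in no probe. In family $j+1$, both lie in every probe and exactly one lies in $G$. This last family is needed only for the second claim.

Reveal $B_W$ outside the pairs, and the number of its members in each pair. With probability $1-o(1)$, every family has $\Omega(N)$ pairs containing exactly one member. The positions of these members are independent fair bits, and a sum of $\Omega(N)$ fair bits is within $o(1)$ of uniform modulo $q$.

Among the probe counts, family $i$ affects only the $i$-th. So $\mathbf b$ is nearly uniform given the revealed data. These data determine the event $Q\subseteq B_W$, which has probability at most $0.7^d$. Family $j+1$ affects only the count in $G$, which is therefore nearly uniform given everything else. ∎

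Condition on $y^*$, $\omega$, all of nature's randomness, and the announcements at other addresses. The guards, the predictions and $Q$ are then functions of $\mathbf b$, because the agents otherwise obey. The set $B_W$ is still uniform.

Define the **null process** by making the announcements at $y^*$ uniform as well. Sum Lemma C.1 over the at most $q^h$ values of $\mathbf b$, and then average over the conditioning. With both probabilities restricted to $\tau\le R$ and $j\le h$, this gives

$$\Pr(\text{blocked})\le\Pr\nolimits_{\rm null}(\text{some guard is informative})+\frac{h(2d+1)}q+0.7^d+o(1). \tag{2}$$

The two middle terms sum to at most $2\delta$.

### C.4 Informative guards require memory

Run the null process without any call. The round data $Z_t$, consisting of the address $y_t$, probe, announcement and coin, are i.i.d. and independent of $y^*$. Here $t$ counts rounds, and $M_t$ is the memory at the start of round $t$. The guards in a showdown called in that round would be a function of $(M_t,Z_t,\omega)$.

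Let $E_t$ be the event that $y_t$ has occurred fewer than $h$ times before, and that one of these guards is informative for the probes at $y_t$. Since $\tau=t$ requires $y_t=y^*$, the null probability in (2) is at most

$$2^{-n}\sum_{t\le R}\Pr(E_t). \tag{3}$$

Fix $t$, and condition on $\omega$ and the earlier addresses. Let $\mathbf X_y$ be the list of earlier probes at address $y$. These lists are independent, so, measuring mutual information in bits,

$$\sum_yI(M_t;\mathbf X_y)\le m.$$

Condition further on $y_t=y$, and suppose for a moment that $\mathbf X_y$ were independent of $M_t$. A valid guard splits the current probe into two parts of size at least $|W|/5$. Each element of a part lies in all the earlier probes independently, with probability at least $2^{-h+1}$. By Chernoff's bound and a union bound over the guards, $E_t$ would have probability at most $2^{-c_1N}$, for a constant $c_1>0$.

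Data processing for relative entropy shows that an event of probability at most $2^{-u}$ under the product of two marginals has probability at most $(I+1)/u$ under the joint law. The data $Z_t$ are independent of both $M_t$ and the lists. Hence

$$\Pr(E_t\mid y_t=y)\le\frac{I(M_t;\mathbf X_y)+1}{c_1N}.$$

Averaging over $y$ and the conditioning, we find that (3) is at most

$$\frac{2H\,(m2^{-n}+1)}{c_1N}.$$

This is at most $\delta+o(1)$ whenever $m\le\delta c_1N2^n/(2H)$. Since $2^n=\Theta(T/\log NT)$, taking $\delta$ small proves Theorem 4.2. ∎

## D Proof of the Table Lower Bound

### D.1 The patrol game

There is a dispatcher and a pool of $n$ other agents. Any remaining agents only vote. For small $\delta$, put

$$\eta=\frac\delta K,\qquad p_I=\frac\eta U,\qquad p_A=\frac1{\delta^2U},\qquad p_0=\frac{\delta\eta}U.$$

An attempt takes four moves.

1. Each pool agent joins the crew with probability $j/n$.
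2. The team votes on whether to **inspect**.
3. The dispatcher decides whether to **arm**. Four independent coins are then tossed, with heads probabilities $\eta,p_I,p_A,p_0$.
4. Each crew member decides whether to **strike**.

An attempt whose crew does not have size $j$ is void. The other attempts are called rounds, and their crews are uniform among the $U$ possibilities.

In a round, the system fails in either of two cases:

- the crew is inspected and the $p_I$-coin is heads;
- the crew is armed and uninspected, the $\eta$-coin is heads, and all its members strike.

Otherwise the system becomes safe if the $p_0$-coin is heads, or if the crew is armed and the $p_A$-coin is heads. If play continues, everything except the roles is erased. The numbers of states, actions and commands are absolute constants.

### D.2 An unrestricted defender succeeds

The defender never recommends arming or striking, and inspects exactly those crews that were armed in an earlier round. If the dispatcher is honest, nothing fails. Otherwise at most $K$ crews lie inside $B$. Each is armed without inspection at most once, so a strike succeeds with probability at most $K\eta=\delta$.

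The expected number of armings is at most $1/p_A$. After each one, the expected number of further rounds is at most $1/p_0$, and each such round draws that crew with probability $1/U$. So an inspection causes failure with probability at most

$$\frac{p_I}{p_Ap_0U}=\delta.$$

### D.3 The attack

Put $f=\lceil\delta^4U/K\rceil$, $R=\lceil\delta^{-1/2}U/\eta\rceil$ and $\kappa=\delta^{1/4}$. We take $U/K$ large enough that $f\le2\delta^4U/K$ and $e^{-\kappa^2f}\le\kappa$. Suppose that $m\le\kappa^2f$.

The attacker chooses a uniform family $\mathcal F$ of $f$ crews and a uniform $X^*\in\mathcal F$. It corrupts $X^*$ and the dispatcher. The dispatcher arms exactly the crews in $\mathcal F$. The crew $X^*$ strikes as soon as a strike would succeed. Otherwise they all obey.

Consider a shadow process that runs for $R$ rounds, ignores all endings, and omits this strike. It agrees with the real play until the latter ends. Given $\mathcal F$, it is independent of $X^*$. The probability that it meets a safe ending is at most

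$$R\,(p_0+p_Af/U)\le6\sqrt\delta.$$

Condition on $\omega$ and on which attempts are void. Let $I_t$ be the set of crews that would be inspected if drawn in round $t$. It is determined by the memory at the start of that round, so it ranges over a list of at most $2^m$ sets that does not depend on $\mathcal F$.

Call round $t$ **covered** if $|I_t|\le\kappa U$ and $X^*\in I_t$. For a fixed set $I$ with $|I|\le\kappa U$, Hoeffding's inequality for sampling without replacement gives

$$\Pr(|\mathcal F\cap I|\ge2\kappa f)\le e^{-2\kappa^2f}.$$

Since $X^*$ is uniform in $\mathcal F$ given the shadow process, a round is covered with probability at most

$$2\kappa+2^me^{-2\kappa^2f}\le3\kappa.$$

By Markov's inequality, at least $R/2$ rounds are uncovered, except with probability $6\kappa$.

Call a round **fatal** if an inspection causes failure or if $X^*$ could strike successfully. In an uncovered round, either $|I_t|>\kappa U$ or $X^*\notin I_t$. In both cases the round is fatal with conditional probability at least $\kappa\eta/U$. So the probability of having $R/2$ uncovered rounds and no fatal one is at most

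$$\exp\left(-\frac{\kappa\eta R}{2U}\right)\le\exp\left(-\tfrac12\delta^{-1/4}\right).$$

If the shadow process has a fatal round and no safe ending, the real system fails by round $R$.

Finally, $j$ is a mode of the crew size, so an attempt is a round with probability at least $1/(n+1)\ge1/N$. Except with probability $\delta$, the first $R$ rounds take at most $4\ell NR/\delta$ steps. This is at most $\delta T$ when $C$ is large. Taking $\delta$ small proves Theorem 4.3, since $\kappa^2f\ge\delta^{9/2}U/K$. ∎

## E Proof of the Collapse at Short Horizons

Constants here depend only on $D$, and all histograms are divided by $N$. We use the fact that a histogram of at most $N$ independent draws, or of a uniform sample without replacement, is within $CN^{-1/2}$ of its mean in expected $\ell_1$ norm. A kernel left undefined by a zero denominator is taken to be uniform.

### E.1 From the population to the contamination game

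Given an $N$-agent defender $\sigma$, we build a defender $\tilde\sigma$ for the contamination game. It privately simulates a population, in which each group is put in a uniformly random order. It keeps levels $e_g$, initially zero. The first $\lfloor e_gp_gN\rfloor$ agents of group $g$ are *active*, and the others are *passive*. At each step it does the following.

1. It obtains recommendations from $\sigma$. It publishes as $\pi_g$ the empirical law of the recommendation given the state, among the passive agents of group $g$.
2. On seeing $\lambda_g$, it raises $e_g$ to the least $e_g'\ge e_g$ for which the residual $\lambda_g-p_g(1-e_g')\rho_g\pi_g$ is nonnegative.
3. Agents that remain passive obey. Active agents draw independent actions from the residual, conditioned on their state. All agents then move by the true dynamics.

Against rates $\theta$, condition (1) keeps $e_g\le\theta_g$. The simulation is therefore a play of $\sigma$ against a legal attacker, who corrupts the first $\lfloor\theta_gp_gN\rfloor$ agents of each group.

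Let $H_g$ and $A_g$ be the passive and active state histograms. Put $h_g=p_g(1-e_g)\rho_g$ and

$$\mathrm{err}_t=\sum_g\big(\|H_g-h_g\|+\|A_g-(\mu_g-h_g)\|\big),\qquad\mathrm{err}_0=0.$$

The passive state–recommendation histogram is exactly $H_g\pi_g$. Given everything that has happened, the order of the passive agents is still uniform, so the newly active agents form a uniform sample.

Put $\chi=(1-e_g')/(1-e_g)$, or $\chi=0$ if $e_g=1$. Up to expected error $CN^{-1/2}$, the remaining passive agents have state–action histogram $\chi H_g\pi_g$, and the active agents have state histogram $A_g+(1-\chi)H_g$. Their counterparts in the contamination game are $\chi h_g\pi_g$ and $\mu_g-\chi h_g$, and the latter is the state marginal of the residual.

Hence, in each group, the passive and active state–action histograms are within $C(\mathbb E\,\mathrm{err}_t+N^{-1/2})$ of their counterparts in expectation. Applying the Lipschitz kernel gives

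$$\mathbb E\,\mathrm{err}_{t+1}\le C\big(\mathbb E\,\mathrm{err}_t+N^{-1/2}\big).$$

The expected rewards at step $t$ thus differ by at most $\min\{1,\Lambda^{t+1}N^{-1/2}\}$, for $\Lambda$ large. Taking $\sigma$ optimal, $\tilde\sigma$ guarantees $V-\Delta$.

Given the public history of the contamination game, the private simulation is independent of $\theta$ and of the attacker's randomness. So $\tilde\sigma$ is equivalent to the behavioral strategy that draws $\pi$ from its conditional law given that history. Its kernels are ratios of counts, and each takes $O(\log N)$ bits.

### E.2 From the contamination game to the population

Let $\tilde\sigma$ be any behavioral defender of the contamination game. The monitor maintains a virtual play of that game, with levels $e_g$ initially zero. Put $\xi=C\sqrt{\log N/N}$ and $\tau_t=\Lambda_1^{t+1}\xi$, where $\Lambda_1\ge1$ is chosen below. At each step it does the following.

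1. It draws $\pi$ from $\tilde\sigma$, and gives each agent an independent recommendation from $\pi_g(\cdot\mid s)$.
2. It observes the group histograms $\lambda_g^N$. It raises $e_g$ to the least $e_g'\ge e_g$ for which $o_g=p_g(1-e_g')\rho_g\pi_g$ satisfies
$$\|(o_g-\lambda_g^N)_+\|\le\tau_t. \tag{4}$$
3. It records the virtual move $\lambda_g=o_g+(\mu_g-\bar o_g)\kappa_g$. Here a bar denotes the state marginal, and $\kappa_g(\cdot\mid s)$ is proportional to $(\lambda_g^N-o_g)_+(s,\cdot)$.

By induction $\mu_g\ge\bar o_g$, so $\lambda_g\ge o_g$. Write $\lambda_g^N=o_g+R_+-R_-$, with $R_\pm$ the positive and negative parts of the difference. Then $R_+=\bar R_+\kappa_g$ and $\|R_-\|\le\tau_t$, so

$$\|\lambda_g-\lambda_g^N\|\le\|\mu_g-\bar o_g-\bar R_+\|+\tau_t\le\|\mu_g-\mu_g^N\|+2\tau_t. \tag{5}$$

Let $\theta_g$ be the true corrupted fraction of group $g$. Now let $H_g$ denote its honest state histogram, and put

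$$\mathrm{err}_t=\sum_g\big(\|\mu_g^N-\mu_g\|+\|H_g-p_g(1-\theta_g)\rho_g\|\big),\qquad\mathrm{err}_0=0.$$

Let $t_0=O(\log N)$ be the first step at which the minimum in the definition of $\Delta$ equals one. By Hoeffding's inequality, with probability at least $1-1/N$, the following histograms are all within $\xi$ of their conditional means before $t_0$: each group's honest state–action histogram, and its honest and total next-state histograms.

On this event, suppose that $\mathrm{err}_t+\xi\le\tau_t$ and $e_g\le\theta_g$. The honest state–action histogram is dominated by $\lambda_g^N$, and is within $\tau_t$ of $p_g(1-\theta_g)\rho_g\pi_g$. So the level $\theta_g$ satisfies (4). Hence $e_g'\le\theta_g$, and the virtual move satisfies (1).

By (5) and the Lipschitz property, $\mathrm{err}_{t+1}+\xi\le C\tau_t$. Choosing $\Lambda_1\ge C$ closes the induction. The real and virtual rewards at step $t$ then differ by at most $C\tau_t$.

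Consider the contamination attacker that simulates the real population and plays these virtual moves. At time $t_0$, or just before a move would become illegal, it switches permanently to $\lambda_g=\mu_g\pi_g$. This attacker is legal. For $\Lambda$ large, the monitor therefore guarantees whatever $\tilde\sigma$ guarantees, minus $\Delta$, and it may act arbitrarily from step $t_0$ on. Hence $V\ge V_\infty-\Delta$, while Section E.1 gives $V_\infty\ge V-\Delta$.

Finally, apply this construction to the strategy $\tilde\sigma$ of Section E.1. The resulting monitor guarantees $V-2\Delta$. Its virtual play is determined by the kernels and group histograms of the first $t_0$ steps, which take $O(\log^2N)$ bits. This proves Theorem 4.4. ∎
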